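# Sharp cluster size thresholds for distributed power compensation in smart micro-grids subject to convex saturation constraints

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how many saturating inverters must act together for distributed loss minimization to be fast on every micro-grid. We use the quadratic loss model. Each of $n$ compensators commands a $d$-dimensional injection in a compact convex set, and at each iteration a cluster of at most $s$ compensators re-optimizes its injections. Clusters of size $d+1$ are classically enough for convergence. We prove that the least size that guarantees a rate independent of the grid and of the saturation limits is $2^d$. For every fixed $s$, we also find the worst-case number of optimally scheduled updates needed to halve the excess cost, up to factors depending only on $d$ and $s$. For $d<s<2^d$ it is $n\Lambda^{1/k}$, where $\Lambda$ bounds the ratio between electric distances and $k$ is an explicit integer. In particular, when active and reactive power are commanded under apparent power limits, pairs can stall, triples can be arbitrarily slow, and quadruples converge at a universal rate.**

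## I. Introduction

The inverters of a *smart micro-grid* can reduce distribution losses by bringing the supply of power closer to the demand. A natural way to coordinate them is to let a small *cluster* of devices share their measurements and redistribute their injections optimally, one cluster at a time. Every intermediate state is then feasible and can be applied to the grid. The basic design parameter of this architecture is the size of the clusters.

Bolognani and Zampieri [1] analyzed this approach for reactive power in the absence of saturation. For a suitable clustering of a radial grid, they obtained a convergence rate that does not depend on the line impedances. Bolognani, Carron, Di Vittorio, Romeres, Schenato and Zampieri [2] observed that saturation can stop neighboring pairs short of the optimum. They restored convergence, without a rate, by a multi-hop protocol that gives every pair a chance to interact. The interval constraints in [2] are sections of the actual capability set of an inverter, which is a disc in the plane of active and reactive power. Once storage, curtailment, or separate phases are involved, each device commands a vector with $d\ge2$ coupled components. We ask how large the clusters must then be, and whether the impedance-free behavior found in [1] survives.

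The literature on block-coordinate descent suggests the size $d+1$. Under $d$ linear constraints, a feasible direction splits into conformal directions with at most $d+1$ nonzero entries [3]. Related questions have been studied for trade in small groups [4]. This decomposition underlies the methods of Tseng and Yun [5] and of Necoara and Patrascu [6], and the analysis of greedy pairs in [7]. Their linear rates depend on a condition number or on an error bound constant. Dual methods for power networks, such as [8], [9], use neighbor communication and auxiliary variables, with step sizes tuned to the grid. For $d=1$, a condition-free rate can be derived from the decomposition of a flow into paths, an idea that goes back to Weintraub [10]. Vector-valued flows admit no such decomposition compatible with the saturation limits.

We show that $d+1$ is only the first of $d$ thresholds. Let $N_k$ be the largest product of $k$ positive integers with sum $d+k$, so that
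$$d+1=N_1<N_2<\dots<N_d=2^d .$$
Consider grids with $n\ge2^d$ compensators whose mutual electric distances differ by a factor of at most $\Lambda$. In the quadratic loss model, the worst-case number of optimally scheduled updates needed to halve the excess cost is infinite for clusters of size $s\le d$. It has order $n\Lambda^{1/k}$ for $N_k\le s<N_{k+1}$, and order $n$ for fixed $s\ge2^d$. The first cases are as follows.

| | Can stall | $n\Lambda$ | $n\sqrt\Lambda$ | $n$ |
|---|---|---|---|---|
| $d=1$ | $s=1$ | – | – | $s\ge2$ |
| $d=2$ | $s\le2$ | $s=3$ | – | $s\ge4$ |
| $d=3$ | $s\le3$ | $s=4,5$ | $s=6,7$ | $s\ge8$ |

The upper bounds hold on radial and meshed grids, and the lower bounds are attained on radial ones. With clusters of size $2^d$, a randomized multi-hop protocol in the style of [2] has a linear rate determined by $d$ and the communication layer alone.

The proof has two main parts. First, by duality, we relate the gains of clusters to the *Lipschitz selection* problem, and apply the finiteness principle of Fefferman and Shvartsman [11]. The number $2^d$, its sharpness for selections, and the use of trees and widely separated scales in that problem are due to Shvartsman (see [11], [12]). Second, we prove a hierarchical version of the conformal decomposition of [3], and construct matching grids. To our knowledge, the link with distributed optimization, the intermediate thresholds $N_k$, and the exponents $1/k$ are new.

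## II. Micro-grid model

The micro-grid is a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ whose edges have resistances $r_e>0$. A *field* $y$ assigns a vector $y_v\in\mathbb R^d$ to each node. We write
$$y(A)=\sum_{v\in A}y_v,\qquad \langle w,y\rangle=\sum_{v}\langle w_v,y_v\rangle,$$
and call $y$ *balanced* if $y(\mathcal V)=0$. For a scalar function $z$, the field $zy$ has entries $z_vy_v$. The Euclidean norm of $\mathbb R^d$ is $|\cdot|$.

Let $X$ be the pseudoinverse of the Laplacian with weights $1/r_e$, acting on each of the $d$ components. The losses caused by a balanced field of injections are
$$\|y\|^2=\langle Xy,y\rangle .$$
On a radial grid, $\|y\|^2=\sum_e r_e|y(A_e)|^2$, where $A_e$ is the set of nodes on one side of $e$. We will use the Dirichlet principle
$$\tfrac12\|y\|^2=\sup_w\{\langle w,y\rangle-D(w)\},\qquad D(w)=\sum_{e}\frac{|\nabla_ew|^2}{2r_e},\tag{1}$$
where $\nabla_ew$ is the difference of $w$ across $e$. The supremum is $+\infty$ if $y$ is not balanced. For balanced $y$, (1) gives $|\langle w,y\rangle|\le\sqrt{2D(w)}\,\|y\|$.

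The *electric distance* $R_{hl}$ is the effective resistance between $h$ and $l$. The field that injects $\xi$ at $h$ and $-\xi$ at $l$ has norm $\sqrt{R_{hl}}\,|\xi|$. In particular, $\sqrt R$ is a metric.

For $d=1$ this is the model of [2]. For $d=2$ it is the approximate model of [1] for active and reactive power, with a uniform inductance/resistance ratio. Under the same assumption on the lines, it is exact when the injections are current phasors and the loads draw constant currents. Three identical decoupled phases give $d=3$ or $d=6$.

## III. Optimal power flow problem

Let $\mathcal C\subseteq\mathcal V$ be the set of *compensators*. We assume throughout that $n=|\mathcal C|\ge2^d$. Compensator $h$ chooses its injection $x_h$ in a compact convex set $K_h\subset\mathbb R^d$. It may also have a continuous convex cost $\psi_h$ on $K_h$. We set $x_v=0$ outside $\mathcal C$, and denote by $b$ the field of uncontrolled injections. The problem, assumed feasible, is
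$$\begin{aligned}\min_x\quad&J(x)=\tfrac12\|x+b\|^2+\sum_{h\in\mathcal C}\psi_h(x_h)\\ \text{subject to}\quad&x+b\ \text{balanced},\qquad x_h\in K_h\quad\forall h\in\mathcal C .\end{aligned}\tag{2}$$
The point of common coupling (PCC) is either a compensator or a node with a scheduled exchange.

The *update* of a cluster $S\subseteq\mathcal C$ at a feasible state $x$ solves (2) with the injections outside $S$ held fixed. The resulting decrease of $J$ is the *gain* $g_S=g_S(x)$. The *excess cost* is
$$\Delta(x)=J(x)-J^{\rm opt}=g_{\mathcal C}(x).$$
By strong convexity, the step $y$ taken by an update satisfies
$$g_S\ge\tfrac12\|y\|^2.\tag{3}$$

The *spread* of the grid is $\max R_{hl}/\min R_{hl}$, over distinct $h,l\in\mathcal C$. The *halving time* of a problem and a feasible initial state is the least number of updates, by clusters of size at most $s$, that reduces $\Delta$ by a factor of at least two. The clusters may be chosen with full knowledge of the problem. We denote by
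$$T(n,s,\Lambda)$$
the supremum of the halving time over all initial states and all problems (2) in dimension $d$ with $n$ compensators and spread at most $\Lambda$.

Finally, let $N(u,j)$ be the largest product of $j$ positive integers with sum at most $u+j$, with $N(u,0)=1$. Appending one factor shows that
$$(1+u'-u)\,N(u,j-1)\le N(u',j)\qquad\text{for }u'\ge u.\tag{4}$$
We set $N_k=N(d,k)$. Then $N_1=d+1$, and $N_d=2^d$ by the inequality of the means. If $k<d$, an optimal product for $N_k$ has a factor $q\ge3$, and replacing it by $2$ and $q-1$ gives $N_{k+1}>N_k$. Consequently, for $k\le d$, all factors in an optimal product for $N_k$ are at least $2$.

## IV. Proposed distributed algorithm

### A. Available measurements and communication graph

Let $\pi=X(x+b)$ be the gradient of the loss term. We assume that compensator $h$ measures $\pi_h$ exactly, up to an additive vector common to all nodes. In [1], [2], this information is estimated from voltage phasors. Define
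$$\phi_h(\xi)=\langle\pi_h,\xi\rangle+\psi_h(x_h+\xi)-\psi_h(x_h),\qquad\xi\in K_h-x_h .$$
This function is convex, and $\phi_h(0)=0$. For a feasible step $y$ supported on $S$,
$$J(x+y)-J(x)=\sum_{h\in S}\phi_h(y_h)+\tfrac12\|y\|^2,\qquad\|y\|^2=-\tfrac12\sum_{h,l\in S}R_{hl}\langle y_h,y_l\rangle.\tag{5}$$
A cluster can therefore compute its update from the functions $\phi_h$ of its members and from their mutual electric distances, which we assume known. The compensators communicate over a connected graph $\mathcal H$.

### B. Multi-hop cluster algorithm

Fix $2\le s\le n$ and $0<\epsilon<1$. At each iteration one compensator is triggered, uniformly and independently of the past. The following procedures adapt the pairwise protocol of [2].

**Send.** The triggered compensator $h$ starts a list containing $(h,\phi_h)$, and passes it to a uniformly random neighbor in $\mathcal H$.

**Forward.** A receiver that is not yet on the list adds its own data with probability $1-\epsilon$. If the list has fewer than $s$ entries, the receiver passes it to a uniformly random neighbor.

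**Respond.** The compensator that completes the list minimizes (5). The step travels back along the route, and the members of the cluster apply it.

We call this the *random rule*. Every cluster of size $s$ is formed with positive probability. The least of these probabilities, $p$, depends only on $\mathcal H$, $s$ and $\epsilon$.

We also consider two rules that search before acting. Under the *best response rule*, the triggered compensator activates the cluster of size $s$ with the largest gain among those that contain it. Under the *greedy rule*, the cluster of size $s$ with the largest gain overall is activated.

### C. Convergence

We fix a feasible state $x$, and start from a dual expression for the gains. Let
$$\phi_h^*(\zeta)=\max_{\xi\in K_h-x_h}\{\langle\zeta,\xi\rangle-\phi_h(\xi)\}.$$
This function is finite, convex and nonnegative.

*Lemma 1:* For every $S\subseteq\mathcal C$,
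$$g_S=\inf_w\Big\{D(w)+\sum_{h\in S}\phi_h^*(w_h)\Big\}.$$

*Proof:* Let $y$ range over the fields supported on $S$ with $y_h\in K_h-x_h$, balanced or not. By (1) and (5),
$$g_S=\max_y\inf_w\Big\{D(w)+\langle w,y\rangle-\sum_{h\in S}\phi_h(y_h)\Big\}.$$
The expression is continuous, concave in $y$ and convex in $w$, and the domain of $y$ is compact and convex. The minimax theorem allows us to exchange the two operations. ∎

To merge the dual solutions of different clusters, we use the following result.

*Lemma 2 (Theorem 1.2 in [11], for $\mathbb R^d$):* There is a constant $\gamma\ge1$, depending only on $d$, with the following property. Let $(\mathcal M,\rho)$ be a pseudometric space, and let $F(v)\subset\mathbb R^d$ be nonempty, compact and convex for each $v\in\mathcal M$. Suppose that every subset of at most $2^d$ points carries a $1$-Lipschitz map $w$ with $w_v\in F(v)$. Then there is a $\gamma$-Lipschitz map $w:\mathcal M\to\mathbb R^d$ with $w_v\in F(v)$ for all $v$.

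*Lemma 3:* Let $2^d\le s\le n$, and let $S$ range over the clusters of size $s$. Set $G_h=\max_{S\ni h}g_S$. Then
$$\Delta(x)\le\gamma^2\sum_Sg_S,\qquad\qquad\Delta(x)\le(1+\gamma^2)\sum_{h\in\mathcal C}G_h .$$

*Proof:* Fix $\delta>0$. For each $S$, choose a field $w^S$ whose value in Lemma 1 is at most $g_S+\delta$. We may take $w^S$ harmonic outside $S$, since this minimizes $D$ for given values on $S$.

Give edge $e$ the length $t_e=\max_S|\nabla_ew^S|$, and let $\rho$ be the shortest path pseudometric on $\mathcal V$. Every $w^S$ is $1$-Lipschitz for $\rho$. Let $F(v)$ be the convex hull of the points $w_v^S$, taken over $S\ni v$ if $v\in\mathcal C$, and over all $S$ otherwise.

Given at most $2^d$ nodes, choose a cluster $S$ that contains the compensators among them. Then $w^S_v\in F(v)$ at all these nodes, so Lemma 2 applies. It gives a field $w$ with $w_v\in F(v)$ and $|\nabla_ew|\le\gamma t_e$. By Lemma 1 for the cluster $\mathcal C$, and by the convexity of $\phi_h^*$,
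$$\Delta(x)\le\gamma^2\sum_e\max_S\frac{|\nabla_ew^S|^2}{2r_e}+\sum_{h\in\mathcal C}\max_{S\ni h}\phi_h^*(w_h^S).\tag{6}$$
All terms are nonnegative. Replacing the maxima by sums gives $\Delta(x)\le\gamma^2\sum_S(g_S+\delta)$.

For the second inequality, note that the last sum in (6) is at most $\sum_h(G_h+\delta)$. To bound the sum over edges, number the compensators so that $G_1\ge\dots\ge G_n$. The scalar functions that are harmonic outside $\{1,\dots,j\}$, taken modulo constants, form a space of dimension $j-1$. These spaces are nested. We can therefore choose $f_2,\dots,f_n$, orthonormal for the inner product $\sum_e\nabla_ef\,\nabla_ef'/r_e$, such that $f_2,\dots,f_j$ span the $j$-th space.

Let $j$ be the largest index in $S$. Up to a constant, $w^S=\sum_{i=2}^j\alpha_if_i$, where $\alpha_i\in\mathbb R^d$ and
$$\tfrac12\sum_i|\alpha_i|^2=D(w^S)\le G_j+\delta .$$
By the Cauchy–Schwarz inequality and the ordering of the $G_i$,
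$$\tfrac12|\nabla_ew^S|^2\le(G_j+\delta)\sum_{i=2}^j(\nabla_ef_i)^2\le\sum_{i=2}^n(G_i+\delta)(\nabla_ef_i)^2 .$$
The right side does not depend on $S$. Dividing by $r_e$ and summing, we find that the sum over edges in (6) is at most $\sum_i(G_i+\delta)$. Both claims follow as $\delta\to0$. ∎

For smaller clusters, we must split a step into sparser steps without creating large flows between distant parts of the grid. The next lemma does this at $k$ scales at once. For $k=1$ it reduces to the classical decomposition into steps with $d+1$ nonzero entries.

*Lemma 4:* Let $\mathcal P_0,\dots,\mathcal P_k$ be partitions of a set $S$ with $|S|\le m$, each one refining the next. Suppose that $\mathcal P_0$ consists of singletons and $\mathcal P_k=\{S\}$. Define
$$\mu_j(y)=\sum_{A\in\mathcal P_j}|y(A)| .$$
For every balanced field $y$ supported on $S$, there are at most $2^m$ functions $t^i:S\to[0,1]$, with $\sum_it^i=1$, such that each field $t^iy$ is balanced, has at most $N_k$ nonzero entries, and satisfies
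$$\mu_j(t^iy)\le(2k)^m\mu_j(y),\qquad j=0,\dots,k .$$

*Proof:* It suffices to prove the following splitting step. If $y$ has more than $N_k$ nonzero entries, then there is $t:S\to[0,1]$ such that $ty$ and $(1-t)y$ are both balanced, both have smaller support than $y$, and both have $\mu_j$ at most $2k\mu_j(y)$ for all $j$. Indeed, repeated splitting ends at depth at most $m$. By restricting the partitions to the support of $y$, we may assume that this support is $S$.

*Step 1: a space of admissible weights.* View the blocks as the nodes of a rooted tree, with $\mathcal P_j$ at level $j$. A set that occurs at several levels gives one node for each level. Fix an element $o(A)$ in each block $A$. We say that a scalar function $z$ *respects* $A$ if
$$(zy)(A)=z_{o(A)}\,y(A).$$
This is a system of $d$ linear equations, and constant functions satisfy it.

From the leaves upward, we define spaces $V_A\subseteq W_A\subseteq\mathbb R^A$ that contain the constants. At level $0$, let $W_A=\mathbb R$. For every block, let $V_A$ consist of the functions in $W_A$ that respect $A$. If $A$ has children $A_1,\dots,A_r$, order them so that $\dim W_{A_1}$ is largest, and set
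$$W_A=W_{A_1}\oplus V_{A_2}\oplus\dots\oplus V_{A_r}.$$
Thus a function in $V_S$ respects the root and every child that is not a first child.

*Step 2: a dimension count.* Define
$$u_A=\min\{d,\dim W_A-1\},\qquad v_A=\dim W_A-u_A=\max\{\dim W_A-d,\,1\}.$$
Then $\dim V_A\ge v_A\ge1$. We claim that, for a block $A$ at level $j$,
$$|A|\le v_A\,N(u_A,j).\tag{7}$$
At level $0$, both sides equal $1$. At a higher level, the choice of $A_1$ gives $u_{A_i}\le u_{A_1}\le u_A$ for all $i$. Moreover,
$$u_A+v_A=\dim W_A\ge u_{A_1}+\sum_{i=1}^rv_{A_i},$$
and therefore
$$\sum_iv_{A_i}\le v_A+u_A-u_{A_1}\le v_A(1+u_A-u_{A_1}).$$
The induction hypothesis and (4) now give
$$|A|\le\Big(\sum_iv_{A_i}\Big)N(u_{A_1},j-1)\le v_A\,N(u_A,j),$$
which proves (7).

At the root we obtain $N_k<|S|\le v_SN_k$. Hence $\dim V_S\ge2$, and $V_S$ contains a nonconstant function. Subtracting its minimum and rescaling, we find $t\in V_S$ with minimum $0$ and maximum $1$. The function $1-t$ has the same properties.

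*Step 3: the flows.* Let $y'$ be $ty$ or $(1-t)y$. Its support is smaller than $S$. It is balanced because the root is respected. Let $A$ be a block at level $j+1$, with children $A_1,\dots,A_r$. For $i\ge2$ the child $A_i$ is respected, so $|y'(A_i)|\le|y(A_i)|$. For the first child,
$$|y'(A_1)|\le|y'(A)|+\sum_{i\ge2}|y(A_i)| .$$
Summing over $A$ gives $\mu_j(y')\le\mu_{j+1}(y')+2\mu_j(y)$. Since $\mu_k(y')=0$ and $\mu_j(y)$ is nonincreasing in $j$, we conclude that $\mu_j(y')\le2k\mu_j(y)$. ∎

We now choose the partitions according to the electric distances.

*Lemma 5:* Let $1\le k\le d$, and let the spread be at most $\Lambda$. Every cluster $S$ of size $2^d$ contains a cluster $S'$ of size at most $N_k$ with
$$g_{S'}\ge c\,\Lambda^{-1/k}g_S,$$
where $c>0$ depends only on $d$.

*Proof:* Let $m=2^d$, let $R_{\min}$ be the least distance between two compensators, and set $\rho_j=\sqrt{R_{\min}}\,\Lambda^{j/(2k)}$. For $j<k$, let $\mathcal P_j$ consist of the connected components of the graph on $S$ that joins $h$ and $l$ when $\sqrt{R_{hl}}<\rho_j$. Let $\mathcal P_k=\{S\}$. These partitions satisfy the hypotheses of Lemma 4. In the metric $\sqrt R$, the blocks of $\mathcal P_j$ have diameter at most $m\rho_j$ and are at distance at least $\rho_j$ from each other.

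We claim that every balanced $y$ supported on $S$ satisfies
$$\|y\|\le m\sum_{j<k}\rho_{j+1}\mu_j(y),\qquad\quad\mu_j(y)\le\frac{m^2}{\rho_j}\|y\|.\tag{8}$$
For the first inequality, let $y^{(j)}$ place the total $y(A)$ at one node of each block $A\in\mathcal P_j$. Then $y^{(0)}=y$ and $y^{(k)}=0$. Passing from $y^{(j)}$ to $y^{(j+1)}$ moves each total within a block of $\mathcal P_{j+1}$, so $\|y^{(j)}-y^{(j+1)}\|\le m\rho_{j+1}\mu_j(y)$.

For the second inequality, let $A\in\mathcal P_j$ with $A\ne S$. For $h\in A$ and $l\in S\setminus A$, let $f_{hl}$ be equal to $1$ at $h$, equal to $0$ at $l$, and harmonic elsewhere. It takes values in $[0,1]$, and
$$\sum_e(\nabla_ef_{hl})^2/r_e=1/R_{hl}\le\rho_j^{-2}.$$
The function $f=\max_h\min_lf_{hl}$ equals $1$ on $A$ and $0$ on $S\setminus A$. It also satisfies $|\nabla_ef|\le\max_{h,l}|\nabla_ef_{hl}|$, so $\sum_e(\nabla_ef)^2/r_e\le m^2/\rho_j^2$. Testing $y$ against $f\xi$, for unit vectors $\xi$, gives $|y(A)|\le m\|y\|/\rho_j$. Summing over the blocks proves (8).

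Now let $y$ be the step of the update of $S$, and apply Lemma 4. By (8), every piece satisfies
$$\|t^iy\|\le Q\|y\|,\qquad Q=km^3(2k)^m\Lambda^{1/(2k)}.$$
Let $\Phi=-\sum_h\phi_h(y_h)=g_S+\frac12\|y\|^2$. By (3), $\Phi\ge\|y\|^2$. Since $\sum_it^i=1$, some index $i$ satisfies $-\sum_ht^i_h\phi_h(y_h)\ge2^{-m}\Phi$. Let $S'$ be the support of $t^iy$.

For $0\le\theta\le1$, the step $\theta t^iy$ is feasible, and $\phi_h(\theta t_h^iy_h)\le\theta t_h^i\phi_h(y_h)$ by convexity. Hence, by (5),
$$g_{S'}\ge\theta\,2^{-m}\Phi-\tfrac12\theta^2Q^2\Phi .$$
The choice $\theta=2^{-m}Q^{-2}$ gives $g_{S'}\ge g_S/(2\cdot4^mQ^2)$. ∎

We can now state the convergence rates.

*Theorem 6:* Consider problem (2) on any connected grid, with clusters of size $s\le n$. From every feasible initial state,
$$\mathbb E[\Delta(x^t)]\le(1-\lambda)^t\Delta(x^0),$$
with the following values of $\lambda$. The positive constants $\gamma$ and $c$ depend only on $d$.

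i) If $s\ge2^d$, then $\lambda=1/((1+\gamma^2)n)$ for the best response and greedy rules, and $\lambda=p/\gamma^2$ for the random rule.

ii) If $s\ge N_k$ for some $1\le k<d$, and the spread is at most $\Lambda$, then $\lambda=c/(n\Lambda^{1/k})$ for the greedy rule, and $\lambda=cp/(n\Lambda^{1/k})$ for the random rule.

*Proof:* Given the current state, the expected gain of the best response rule is $\frac1n\sum_hG_h$, and the greedy gain is at least as large. The expected gain of the random rule is at least $p\sum_Sg_S$. Part i) thus follows from Lemma 3.

For part ii), Lemma 3 provides a cluster of size $2^d$ with gain at least $\Delta/((1+\gamma^2)n)$. Apply Lemma 5 to it, and enlarge the resulting cluster to size $s$, which cannot decrease the gain. The random rule selects this cluster with probability at least $p$. ∎

*Remark:* The upper bounds tolerate a cost that is not exactly quadratic. Replace the loss term by a differentiable convex function $f$ such that, for all feasible steps,
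$$\tfrac12\|y\|^2\le f(x+y)-f(x)-\langle\nabla f(x),y\rangle\le\tfrac\kappa2\|y\|^2 .$$
Let the clusters minimize (5) with $\pi=\nabla f(x)$ and with resistances $\kappa r_e$. The true gains are at least the gains in this model. The step $(x^{\rm opt}-x)/\kappa$ shows that the model gain of $\mathcal C$ is at least $\Delta/\kappa$. Theorem 6 therefore holds with $\lambda/\kappa$.

## V. Optimality of the cluster sizes

### A. A family of radial grids

The simplest case of the construction has $d=2$ and two sites joined by a long line. Each site hosts two inverters with fixed, slightly different power factors. By acting in opposition, the two inverters of a site can change their injections substantially while exporting very little. The other site can absorb this export only by doing the same. All four devices are thus needed for a move that is both useful and cheap.

In general, fix $0\le k<d$, $0<\eta\le1$, $N=N_{k+1}$, and an integer $1\le M\le n/N$. Write $N=q_0\cdots q_k$ with $q_j\ge2$ and $\sum_j(q_j-1)=d$. Split $\mathbb R^d$ into orthogonal subspaces $E_0,\dots,E_k$ with $\dim E_j=q_j-1$. Let $\xi_{j,1},\dots,\xi_{j,q_j}$ be the unit vertices of a regular simplex centered at the origin of $E_j$. Distinct vertices have inner product $-1/(q_j-1)$, so
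$$\Big|\sum_i\alpha_i\xi_{j,i}\Big|^2=\frac1{q_j-1}\sum_{i<i'}(\alpha_i-\alpha_{i'})^2 .\tag{9}$$

The grid is a rooted tree with leaves at level $0$ and root at level $k+1$.

- For $j<k$, each node at level $j+1$ has $q_j$ children, labeled $1,\dots,q_j$.
- The root has $Mq_k$ children, $M$ for each of the labels $1,\dots,q_k$.
- The line from a node at level $j$ to its parent has resistance $\eta^{-2j}$.

We identify each node with the set of leaves below it. The $MN$ leaves are the *active* compensators. Let $i_j(h)$ be the label of the node at level $j$ that contains $h$, and define
$$a_h=\sum_{j=0}^k\eta^j\xi_{j,i_j(h)},\qquad K_h=\{\tau a_h:\ |\tau|\le d\}.$$
The other $n-MN$ compensators are *idle*. They have $K_h=\{0\}$ and are joined to the root by lines of resistance $\eta^{-2k}$. All distances between compensators lie in $[2,\,2(k+1)\eta^{-2k}]$, so the spread is at most $(k+1)\eta^{-2k}$. We take $b=0$ and $\psi_h=0$, so that $\Delta(x)=\frac12\|x\|^2$.

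Let $Y$ be the space of balanced fields of the form $y=za$, supported on the active compensators. For such a field, let $\sigma(y)=\sum_hz_h$. Small clusters can hardly change this quantity.

*Lemma 7:* If $y\in Y$ has fewer than $N$ nonzero entries, then
$$|\sigma(y)|\le N^2\sqrt d\;\eta\,\|y\| .$$
If, in addition, $k=0$, then $\sigma(y)=0$.

*Proof:* Let $\delta=\sqrt d\,\eta\|y\|$, and let $A$ be a node at level $j+1\le k$. The losses on the line above $A$ give $|y(A)|\le\eta^{j+1}\|y\|$. The component of $y(A)$ in $E_j$ is $\eta^j\sum_iz(A_i)\xi_{j,i}$, where $A_i$ is the child with label $i$. By (9),
$$|z(A_i)-z(A_{i'})|\le\delta\qquad\text{for all }i,i' .$$
It follows that, if a node $A$ other than the root contains a leaf with $z_h=0$, then
$$|z(A)|\le(|A|-1)\delta.\tag{10}$$
Indeed, this is clear at level $0$. If it holds for a child $A_i$ of $A$, then $|z(A)|\le q_j(|A_i|-1)\delta+(q_j-1)\delta=(|A|-1)\delta$.

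Let $Z_i$ be the sum of $z(A)$ over the children $A$ of the root with label $i$. Since $y$ is balanced, $\sum_iZ_i\xi_{k,i}=0$. By (9), all the $Z_i$ are equal, so $\sigma(y)=q_kZ_i$ for every $i$.

For some label $i$, these children contain fewer than $N/q_k$ nonzero entries in total. Each of them has exactly $N/q_k$ leaves, so (10) applies to each. Fewer than $N/q_k$ of them have $z(A)\ne0$. Hence $|\sigma(y)|\le N^2\delta$. If $k=0$, then $N/q_k=1$, and so $Z_i=0$. ∎

As initial state we take the field $x^0\in Y$ of least norm among those with $\sigma=1$. For a node $A$ at level $j$, the components of $a(A)$ in $E_0,\dots,E_{j-1}$ vanish. Thus $a\in Y$, and $|a(A)|^2\le d|A|^2\eta^{2j}$. Level $j\le k$ has $MN/|A|$ nodes, so $\|a\|^2\le d^2MN^2$. Since $\sigma(a)=MN$,
$$\|x^0\|^2\le d^2/M.\tag{11}$$
The state $x^0$ is feasible, because $|a_h|\ge1$ and the unit resistance above each active leaf gives $|x_h^0|\le\|x^0\|\le d$.

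*Lemma 8:* Let $x^0,x^1,\dots,x^T\in Y$ have steps $y^t=x^t-x^{t-1}$ with fewer than $N$ nonzero entries. Suppose that
$$\sum_t\|y^t\|^2\le\|x^0\|^2,\qquad\|x^T\|^2\le\tfrac12\|x^0\|^2 .\tag{12}$$
Then $k\ge1$ and $T\ge M/(16\,d^3N^4\eta^2)$.

*Proof:* By the choice of $x^0$, every $x\in Y$ satisfies $\|x\|\ge|\sigma(x)|\,\|x^0\|$. Hence $\sigma(x^T)\le1/\sqrt2<3/4$, while $\sigma(x^0)=1$. By Lemma 7, this is impossible for $k=0$. For $k\ge1$, Lemma 7, the Cauchy–Schwarz inequality, (11) and (12) give
$$\tfrac14\le N^2\sqrt d\,\eta\sum_t\|y^t\|\le N^2d^{3/2}\eta\sqrt{T/M},$$
as claimed. ∎

### B. Main result

*Theorem 9:* For each $d\ge1$ there are constants $c,C>0$, depending only on $d$, such that the following holds for all $n\ge2^d$, $1\le s\le n$ and $\Lambda\ge1$.

i) If $s\le d$, then $T(n,s,\Lambda)=\infty$.

ii) If $N_k\le s<N_{k+1}$ with $1\le k<d$, then
$$c\,n\Lambda^{1/k}\le T(n,s,\Lambda)\le C\,n\Lambda^{1/k}.$$

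iii) If $s\ge2^d$, then $n/(3s)\le T(n,s,\Lambda)\le Cn$.

In particular, for fixed $n$, the halving time is bounded over all problems (2) and all initial states if and only if $s\ge2^d$. The lower bounds hold already for radial grids with $\psi_h=0$.

*Proof:* The upper bounds follow from Theorem 6 for the greedy rule.

For the lower bounds, consider first a star with unit resistances and with the compensators at the leaves. Its spread is $1$. Let $b=0$ and $\psi_h=0$, and let every $K_h$ be the unit ball. Initially, $\lfloor n/2\rfloor$ leaves inject a unit vector $\xi$, as many inject $-\xi$, and any remaining leaf injects $0$. Since $\Delta=\frac12\sum_h|x_h|^2$, halving it requires at least $\lfloor n/2\rfloor\ge n/3$ leaves to move. Thus $T(n,s,\Lambda)\ge n/(3s)$ in all cases. This proves iii), and also the lower bound in ii) when $\Lambda<d$.

On the grids of Section V-A, every halving sequence of updates satisfies (12), because of (3). For $k=0$ the spread is $1$ and $N=d+1$, so Lemma 8 gives i). For ii) with $\Lambda\ge d$, take $\eta^2=(d/\Lambda)^{1/k}$ and $M=\lfloor n/N\rfloor\ge n/(2N)$. The spread is then at most $\Lambda$, and Lemma 8 gives
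$$T(n,s,\Lambda)\ge\frac{n\Lambda^{1/k}}{32\,d^4N^5},$$
where $N\le2^d$. ∎

### C. Apparent power limits

The sets $K_h$ in Section V-A are segments. The same behavior occurs with the usual capability sets of inverters.

*Corollary 10:* For $d=2$, Theorem 9 remains true if only radial grids are allowed, with $\psi_h=0$ and with every $K_h$ a disc centered at the origin. In this class, the worst-case halving time is infinite for pairs, has order $n\Lambda$ for triples, and has order $n$ for quadruples.

*Proof:* The star example already uses discs, so we only need to adapt the grids of Section V-A. For active $h$, let $\nu_h$ be a unit normal to $a_h$. For large $\beta$, consider the sets and the cost
$$K_h^\beta=\{\xi:\ |\xi|^2\le2\beta^2\langle\nu_h,\xi\rangle\},\qquad J_\beta(x)=\tfrac12\|x\|^2+\beta\sum_{h\text{ active}}\langle\nu_h,x_h\rangle,$$
on balanced fields. Give the idle compensators centered discs of radius $1/\beta$.

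Up to an additive constant, the linear term is produced by a balanced load $b$, because $X$ is positive definite on balanced fields. The set $K_h^\beta$ is a disc with center $\beta^2\nu_h$, and this center can also be absorbed into the load. The problem thus belongs to the stated class. On feasible states, every term of $J_\beta$ is nonnegative, and the minimum is $J_\beta(0)=0$.

The vectors $a_h$ are not all parallel, so the average $\bar\nu$ of the normals satisfies $|\bar\nu|<1$. The field $\zeta_h=\nu_h-\bar\nu$ on the active compensators is balanced, and $\langle\nu_h,\zeta_h\rangle\ge1-|\bar\nu|>0$. Hence, for a sufficiently large fixed $L$, the state $x^0+L\beta^{-2}\zeta$ is feasible for all large $\beta$. Its cost tends to $\frac12\|x^0\|^2$.

Suppose that, for every large $\beta$, at most $T$ updates of size at most $s<N$ halve this cost. Pad each sequence with zero steps to length $T$. Along these sequences $J_\beta$ is bounded, so the states are bounded and $0\le\langle\nu_h,x_h\rangle=O(1/\beta)$. A subsequence therefore converges to a sequence in $Y$ that starts at $x^0$ and has steps with at most $s$ nonzero entries. By (3) and $J_\beta(x)\ge\frac12\|x\|^2$, the limit satisfies (12). Lemma 8 then gives the same conclusions as before. ∎

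*Remark:* A PCC with ample capacity does not lower the threshold $2^d$. Attach it to the root of the grid of Section V-A, with $k=d-1\ge1$, through a line of resistance $\beta$. Bounded losses force its injection to zero as $\beta\to\infty$, and the same limit argument applies. Since $\eta$ is arbitrary, the halving time remains unbounded for $s<2^d$.

## VI. Conclusions

Under convex saturation limits, the cluster size needed for convergence and the size needed for uniformly fast convergence are different: the first is $d+1$ and the second is $2^d$. They coincide only in the scalar setting of [2]. Between them, larger clusters reduce the exponent of the spread at the thresholds $N_k$ and nowhere else. For three-phase control of active and reactive power ($d=6$), these thresholds are $7,16,27,36,48$ and $64$.

The results count updates rather than messages. The greedy and best response rules require a search among clusters, while the random rule avoids the search at the price of the factor $p\le\binom ns^{-1}$. The constants have not been optimized, and those obtained here grow very quickly with $d$. Voltage limits and the full nonlinear power flow equations are not covered.

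The proofs use only the network structure of the cost and the convexity of the local terms. They therefore apply to any allocation of $d$ divisible resources with the quadratic transport cost of Section II, such as multi-resource load balancing or trade between spatially separated markets.
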